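\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[left=2.7cm,right=2.7cm,top=2.5cm,bottom=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\K{\mathbf{K}}
\def\R{\mathbb{R}}
\def\Q{\mathbf{Q}}
\def\om{\mathrm{OM}}
\def\Mo{\mathrm{M}}
\def\L{\mathrm{L}}
\def\E{\widetilde{\mathrm{E}}}
\def\eps{\varepsilon}
\def\size{\mathrm{size}}

\begin{document}

\title[Optimal approximation of ordered median problems]{Optimal approximation schemes and relaxation orders for nonnegative ordered median problems with $\ell_\tau$-norms in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the cost of solving continuous ordered median location problems to relative accuracy $\eps$ when the dimension is part of the input. We allow arbitrary nonnegative weights, a convex feasible region and any $\ell_\tau$-norm with fixed rational $1\le\tau<\infty$. The answer is governed by one exponent: $\theta=2$ for $\tau=1$, $\theta=1$ for $1<\tau\le2$, and $\theta=\tau-1$ for $\tau\ge2$. We prove that for any $n$ demand points there are $n^{O(\eps^{-\theta})}$ feasible locations such that every feasible location can be replaced by one of them without increasing any distance by more than a factor $1+\eps$. For polyhedral regions this gives a polynomial time approximation scheme. For compact convex regions we add level variables to the assignment formulation of the single facility problem, and we prove that the resulting moment relaxation of order $r$ has relative gap $O(r^{-1/\theta})$, uniformly in the number of points, the dimension and the weights. The exponent $\theta$ is optimal in all three results: unconditionally for the number of locations and for the gap of this hierarchy, and under the Exponential Time Hypothesis for the running time of any algorithm.
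\end{abstract}

\maketitle

\section{Introduction}

Ordered median functions give a common description of most objectives used in location theory (see \cite{NP05}). Given demand points $a_1,\ldots,a_n\in\R^d$, one sorts their distances to a facility $x$ as $u_{(1)}(x)\ge\cdots\ge u_{(n)}(x)$ and minimizes $\sum_j\lambda_ju_{(j)}(x)$. The Weber, center and $k$-centrum problems have nonincreasing weights $\lambda\ge0$. They are convex, and conic programming solves them for all $\ell_\tau$-norms with rational $\tau$ \cite{BPE14}. Other nonnegative weights, such as those of the trimmed mean, lead to nonconvex problems. These are NP-hard in arbitrary dimension even for a single nonzero weight \cite{Sh15}.

The nonconvex problems have been solved in the Euclidean plane by branch and bound \cite{DN09}. Blanco, El-Haj-Ben-Ali and Puerto \cite{BEP} set the goal of finding one method for all weights, all $\ell_\tau$-norms and all dimensions. They encoded the sorting by assignment variables and applied Lasserre's hierarchy of semidefinite programs (SDP) \cite{Las01}. Their convergence theorem is asymptotic, while their experiments show small errors at a low order for hundreds of points. General convergence rates for the hierarchy \cite{BM23,TB26} have constants that depend on the instance. Thus they do not tell whether an SDP of polynomial size can reach a given accuracy, nor how the required effort depends on the norm.

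Some answers are available for Euclidean distances. Core-sets give approximation schemes for the smallest ball with outliers \cite{BHI02,BC03,Sh15}. The closest result to ours is due to Shenmaier \cite{Sh22}. He constructs polynomially many candidates that approximate every point of a Euclidean space with respect to its distances to all the demand points. The degree of his polynomial is of order $\eps^{-1}\log(1/\eps)$. There are also small candidate sets in fixed dimension \cite{Sh21}, approximation schemes for objectives that are norms of the distance vector \cite{Ab23}, and approximation and hardness results for the center problem with outliers in the Hamming cube \cite{Ma00,Bo13}.

Our goal is to determine the cost of accuracy for all nonnegative weights and all $\ell_\tau$-norms. Define
\begin{equation}\label{eq:theta}
\theta=\theta(\tau):=\left\{\begin{array}{ll}2&\mbox{if }\tau=1,\\ 1&\mbox{if }1<\tau\le2,\\ \tau-1&\mbox{if }2\le\tau<\infty.\end{array}\right.
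\end{equation}
We prove the following three statements, in which the constants depend only on $\tau$.
\begin{enumerate}
\item Every closed convex region contains a set of $n^{O(\eps^{-\theta})}$ candidates that dominates all its points up to a factor $1+\eps$. In the worst case $n^{\Omega(\eps^{-\theta})}$ candidates are needed (Theorems \ref{th:dom} and \ref{th:lowdom}).
\item Over a polyhedron, a $(1+\eps)$-approximate solution of any ordered median problem with $\lambda\ge0$ can be found in time $n^{O(\eps^{-\theta})}$ times a polynomial in the input size. Under the Exponential Time Hypothesis (ETH), no algorithm has exponent $o(\eps^{-\theta})$, even for minimizing the median of the distances (Corollary \ref{cor:ptas} and Theorem \ref{th:eth}).
\item Over a compact convex region, the problem has a hierarchy of moment relaxations whose worst relative gap at order $r$, over all $n$, $d$ and $\lambda\ge0$, is $\Theta(r^{-1/\theta})$ (Theorems \ref{th:rate} and \ref{th:lowrate}).
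\end{enumerate}
Hence all the norms with $1<\tau\le2$ have the same exponent as the Euclidean one. The exponent jumps at $\tau=1$, where it equals that of $\ell_3$. For $\tau=2$, the first statement removes the logarithm from the bound of \cite{Sh22}. The hierarchy in the third statement is not exactly that of \cite{BEP}: it keeps the norm constraints in conic form, and it has additional binary variables that record the size of each sorted distance. We make no claim about negative weights or nonconvex regions.

All the upper bounds come from one lemma about pairs of balls. It is in the spirit of core-sets and of Helly theorems without dimension \cite{BC03,ABMT20,Iv24}, and its proof adapts the follow-the-leader analysis of online convex optimization \cite{HAK07,ST10}. The distances in our problems occur at many scales, and pairs are what allows us to treat them at no extra cost: one ball of each pair is small and supplies curvature, while the other may have any radius. The use of conditioning in lift-and-project relaxations is standard \cite{SA90,SM99,KMN11}. Variables for distance levels appear in the discrete ordered median model of \cite{MNPV09}, and binary encodings of continuous variables are used in \cite{BiMu18}.

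The paper has six sections. Section \ref{s:pre} fixes the notation and states the results that we quote. Section \ref{s:dom} proves the lemma and derives the dominating sets and the approximation scheme. Section \ref{s:sdp} introduces the relaxations and bounds their gap. Section \ref{s:low} obtains the three lower bounds from one family of instances. We end with some conclusions.

\section{Preliminaries}\label{s:pre}

Throughout the paper $\tau\in[1,\infty)$ is a fixed rational number, $\|\cdot\|$ is the $\ell_\tau$-norm on $\R^d$, and $\theta$ is given by \eqref{eq:theta}. The letters $C,C_1,\alpha$ denote positive constants that depend only on $\tau$, as do the constants in $O(\cdot)$. We write $\size$ for the bit length of an instance.

We are given points $a_1,\ldots,a_n\in\R^d$, not necessarily distinct, with $n\ge2$, and a nonempty closed convex set $\K\subseteq\R^d$. Let $u_i(x):=\|x-a_i\|$, and let $u_{(1)}(x)\ge\cdots\ge u_{(n)}(x)$ be these numbers in nonincreasing order. For $\lambda\ge0$, normalized by $\sum_j\lambda_j=1$, the ordered median problem is
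\begin{equation}\label{omp}\tag{$\mathbf{OMP}$}
\rho:=\min_{x\in\K}\ \om(x),\qquad \om(x):=\sum_{j=1}^n\lambda_ju_{(j)}(x).
\end{equation}
For each $i$ we fix a point $p_i\in\K$ with $\|p_i-a_i\|\le2\,\mathrm{dist}(a_i,\K)$. Then
\begin{equation}\label{eq:p}
\|p_i-x\|\le3u_i(x)\quad\mbox{for all }x\in\K.
\end{equation}

For $\tau>1$ put $q:=\max\{2,\tau\}=\theta+1$. The norm is uniformly convex:
\begin{equation}\label{eq:uc}
\Big\|\frac{y+y'}2\Big\|^q\le\frac{\|y\|^q+\|y'\|^q}2-\kappa\|y-y'\|^q .
\end{equation}
Here $\kappa=2^{-\tau}$ if $\tau\ge2$ \cite{Cl36}, and $\kappa=(\tau-1)/4$ if $\tau\le2$ \cite{BCL94}.

We will use twice an elementary inequality. If a probability vector $\nu$ gives mass at least $1/2$ to a set $J$, then for all real numbers $g_i$,
\begin{equation}\label{eq:half}
\max_ig_i+\max_{i\in J}g_i\ \ge\ 2\sum_i\nu_ig_i .
\end{equation}
Indeed, $\sum_i\nu_ig_i\le\nu(J)\max_{i\in J}g_i+(1-\nu(J))\max_ig_i$, and this bound is largest when $\nu(J)=1/2$.

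The remaining notions are only needed for the lower bounds.

\begin{defn}
A \emph{conflict system} is a finite set $V$ partitioned into classes $V_1,\ldots,V_k$ of at least two elements, together with a set $E$ of two-element subsets of $V$ that includes all those contained in a class. A \emph{transversal} is a set $S\subset V$ with exactly one element in each class. The system is \emph{solvable} if some transversal contains no member of $E$.
\end{defn}

Deciding solvability is the multicolored clique problem.

\begin{theorem}[{\cite{CHKX06}; see \cite[Chapter 14]{Cy15}}]\label{th:chkx}
Under ETH, solvability cannot be decided in time $f(k)|V|^{o(k)}$ for any computable function $f$.
\end{theorem}

Let $s_v$ be the function on transversals that equals $1$ if $v\in S$ and $0$ otherwise. A function on transversals has \emph{degree} at most $D$ if it is a linear combination of products of at most $D$ of the $s_v$.

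\begin{theorem}[Grigoriev \cite{Gr01}, Schoenebeck \cite{Sc08}]\label{th:gs}
For every integer $D\ge2$ there are an unsolvable conflict system with $4\le k=O(D)$ classes and a linear functional $\E$ on the functions of degree at most $D$ such that:
\begin{enumerate}
\item $\E(1)=1$, and $\E(f^2)\ge0$ whenever $\deg f\le D/2$;
\item $\E(s_vs_{v'}f)=0$ whenever $\{v,v'\}\in E$ and $\deg f\le D-2$.
\end{enumerate}
\end{theorem}

This is the linear lower bound on the degree of sum of squares refutations for systems of parity equations with three variables each. Each equation gives a class, whose elements are its four satisfying assignments. Two assignments are in conflict if they disagree on a variable.

\section{Approximate dominating sets for location problems with $\ell_\tau$-norms}\label{s:dom}

\subsection{A lemma on pairs of balls}

Fix a point $p\in\K$, a scale $\Delta>0$ and a number $\gamma\in(0,1]$. A \emph{pair} is a tuple $P=(a,b,a',b')$ with $a,a'\in\R^d$, $b\ge0$ and $0\le b'\le\Delta$. We say that $P$ \emph{contains} $x$ if $\|x-a\|\le b$ and $\|x-a'\|\le b'$. We say that $P$ \emph{rejects} $c$ if
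$$
\|c-a\|+\|c-a'\|\ \ge\ (1+\gamma)(b+b')+\gamma\Delta .
$$

\begin{lemma}\label{le:key}
There is a rule, depending on $\K,p,\Delta,\gamma$, that assigns a point $c(P_1,\ldots,P_s)\in\K$ to every finite (possibly empty) sequence of pairs and has the following property. Suppose that:
\begin{enumerate}
\item some $x\in\K$ with $\|x-p\|\le\Delta$ is contained in each of $P_1,\ldots,P_T$;
\item $P_s$ rejects $c_s:=c(P_1,\ldots,P_{s-1})$ for $s=1,\ldots,T$.
\end{enumerate}
Then $T\le C\gamma^{-\theta}$.
\end{lemma}

\begin{proof}
After a translation and a scaling we may assume that $p=0$ and $\Delta=1$.

\emph{The case $\tau>1$.} To a pair $P$ we associate the convex function
$$
f_P(y):=\big(\|y-a\|-b\big)+\big(1-(b')^{q-1}\big)\big(\|y-a'\|-b'\big)+\frac{\|y-a'\|^q-(b')^q}{q}.
$$
If $P$ contains $x$, then $f_P(x)\le0$. The last term is at least $(b')^{q-1}(\|y-a'\|-b')$, so $f_P(c)\ge\gamma$ if $P$ rejects $c$. Put $F_s:=\sum_{m=1}^sm\,f_{P_m}$. The rule is $c_1:=0$ and, for $s\ge1$, $c_{s+1}$ is the minimizer of the coercive function $F_s$ on $\K$. Comparing this minimum with the value at the midpoint of $c_{s+1}$ and $y$, and using \eqref{eq:uc}, we get
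\begin{equation}\label{eq:growth}
F_s(y)\ge F_s(c_{s+1})+\frac\kappa q\,s(s+1)\,\|y-c_{s+1}\|^q\quad\mbox{for all }y\in\K.
\end{equation}
In particular the minimizer is unique.

Now assume (1) and (2). If $\delta=\|y-x\|>6$, then for each $P=P_s$,
$$
f_P(y)-f_P(x)\ge-2\delta+\frac{(\delta-1)^q-1}q\ge-2\delta+\frac{(\delta-1)^2-1}2>0.
$$
Hence all the points $c_s$ lie in the ball of radius $6$ about $x$. On this ball each $f_{P_s}$ is Lipschitz with constant $G:=2+7^{q-1}$. Let $W_s:=\min_\K F_s$, with $W_0=0$, and let $\delta_s:=\|c_{s+1}-c_s\|\le12$. By \eqref{eq:growth},
$$
W_s=F_{s-1}(c_{s+1})+sf_{P_s}(c_{s+1})\ge W_{s-1}+s\Big(\gamma-G\delta_s+\frac\kappa q(s-1)\delta_s^q\Big).
$$
For $A>0$ and $\delta\ge0$ we have $G\delta-A\delta^q\le G(G/A)^{1/(q-1)}$. Using this for $s\ge2$, and $\delta_1\le12$ for $s=1$, we obtain $W_s-W_{s-1}\ge s(\gamma-C_1s^{-1/\theta})$. Since $\theta\ge1$,
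$$
0\ge F_T(x)\ge W_T\ge\gamma T^2/2-C_1T^{2-1/\theta}.
$$
Therefore $T\le(2C_1/\gamma)^\theta$.

\emph{The case $\tau=1$.} We use the usual unary encoding of the rectilinear metric. For $a\in\R^d$ let $\phi_a$ be the function on $\{1,\ldots,d\}\times\R$ that equals $1$ at $(l,t)$ if $t$ lies between $0$ and the $l$-th coordinate of $a$, and $0$ otherwise. For an integrable function $\psi$ on this space define $\mathrm{pr}(\psi)\in\R^d$ by $\mathrm{pr}(\psi)_l:=\int\mathrm{sign}(t)\psi(l,t)\,dt$. Then $\mathrm{pr}(\phi_a)=a$. Consider the Hilbert space of square integrable functions supported in $|t|\le1$, with norm $|\psi|_*^2:=\int\psi^2+(\int\psi)^2$, and its closed convex subset
$$
Z:=\Big\{\psi:\ 0\le\psi\le1,\ \int\psi\le1,\ \mathrm{pr}(\psi)\in\K\Big\},
$$
which contains $0$. For $\psi\in Z$,
$$
\|\mathrm{pr}(\psi)-a\|\le\int|\psi-\phi_a|=\|a\|+\int\psi-2\int\psi\phi_a=:e_a(\psi),
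$$
with equality when $\psi=\phi_y$ for some $y$. The function $e_a$ is affine. By the Cauchy--Schwarz inequality its Lipschitz constant is at most $1+2\|a\|^{1/2}\le2+\|a\|$. Define
$$
f_P:=\frac{e_a+e_{a'}-b-b'}{1+b},\qquad F_s(\psi):=\frac{32}\gamma|\psi|_*^2+\sum_{m=1}^sf_{P_m}(\psi).
$$
The rule is $c_{s+1}:=\mathrm{pr}(\psi_{s+1})$, where $\psi_{s+1}$ is the minimizer of $F_s$ on $Z$, for $s\ge0$.

Assume (1) and (2). Then $\phi_x\in Z$, $f_{P_s}(\phi_x)\le0$ and $f_{P_s}(\psi_s)\ge\gamma$. Each pair has $\|a\|\le1+b$ and $\|a'\|\le2$, so $f_{P_s}$ is Lipschitz with constant $8$. With $W_s:=\min_ZF_s$ and $\delta_s:=|\psi_{s+1}-\psi_s|_*$ we get
$$
W_s-W_{s-1}\ge\frac{32}\gamma\delta_s^2+\gamma-8\delta_s\ge\frac\gamma2 .
$$
Since $W_0=0$ and $W_T\le F_T(\phi_x)\le64/\gamma$, it follows that $T\le128\gamma^{-2}$.
\end{proof}

\subsection{Dominating sets of polynomial size}

\begin{defn}
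A point $c$ \emph{$\eps$-dominates} $x$ if $u_i(c)\le(1+\eps)u_i(x)$ for all $i=1,\ldots,n$. A subset of $\K$ is an \emph{$\eps$-dominating set} if every $x\in\K$ is $\eps$-dominated by one of its points.
\end{defn}

\begin{theorem}\label{th:dom}
Let $\K\subseteq\R^d$ be nonempty, closed and convex, and let $0<\eps\le1$. Any $n\ge2$ demand points admit an $\eps$-dominating set of cardinality $n^{O(\eps^{-\theta})}$. If the points are rational and $\K$ is a rational polyhedron, such a set can be computed in time $n^{O(\eps^{-\theta})}\size^{O(1)}$.
\end{theorem}

\begin{proof}
Fix $x\in\K$ and write $u_i=u_i(x)$. We first construct a point that $\eps$-dominates $x$, and then count the possible outcomes. Number the points so that $u_1=\min_iu_i$. If $p_1$ $\eps$-dominates $x$, we take $p_1$. Otherwise $u_{i_0}(p_1)>(1+\eps)u_{i_0}$ for some $i_0$. By \eqref{eq:p} we have $u_{i_0}(p_1)\le u_{i_0}+3u_1$. Hence $\eps u_{i_0}<3u_1$ and
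\begin{equation}\label{eq:scale}
0<u_1\le u_{i_0}(p_1)\le6u_1/\eps .
\end{equation}

\emph{Choice of the scale.} Put $\eta:=\eps/2$, define $\sigma$ by
$$
-\eta\sigma=\min_{y\in\K}\ \max_i\ \big(u_i(y)-(1+\eta)u_i\big),
$$
and let $x'$ attain the minimum. With $v_i:=u_i(x')$ we have
\begin{equation}\label{eq:v}
v_i\le(1+\eta)u_i-\eta\sigma,\qquad i=1,\ldots,n.
\end{equation}
The choice $y=x$ shows that $\sigma\ge u_1$. Then \eqref{eq:v} for $i=1$ gives $v_1\le u_1$ and $\sigma\le3u_1/\eps$.

By the optimality conditions for a maximum of convex functions, there is a probability vector $\mu$, supported on the indices where \eqref{eq:v} is tight, such that $x'$ minimizes $\sum_i\mu_iu_i(y)$ over $\K$. Thus
$$
(1+\eta)\sum_i\mu_iu_i-\eta\sigma=\sum_i\mu_iv_i\le\sum_i\mu_iu_i,
$$
and so $\sum_i\mu_iv_i\le\sum_i\mu_iu_i\le\sigma$.

Let $\Delta$ be the integer power of $2$ in $[8\sigma,16\sigma)$, let $\gamma:=\eps/64$, and let $b_i$ be $v_i$ rounded up to a multiple of $\gamma\Delta$. Note that $\|x'-p_1\|\le v_1+2u_1\le\Delta$.

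\emph{Rejecting a bad point.} Suppose that $c\in\K$ does not $\eps$-dominate $x$. By \eqref{eq:v} there is an index $i^*$ with
$$
u_{i^*}(c)>(1+2\eta)u_{i^*}\ge v_{i^*}+\eta(\sigma+u_{i^*}).
$$
Let $\xi:=\sigma/(\sigma+u_{i^*})$, and let $\nu$ be $(1-\xi)\mu$ plus the mass $\xi$ at $i^*$. We have $\sum_i\mu_i(u_i(c)-v_i)\ge0$ and $v_{i^*}\le\frac32u_{i^*}$. Therefore
$$
\sum_i\nu_i\big(u_i(c)-b_i\big)\ge\eta\sigma-\gamma\Delta\ge\gamma\Delta,\qquad
\sum_i\nu_ib_i\le\sigma+\frac32\sigma+\gamma\Delta\le\frac\Delta2 .
$$
By the second inequality, $J=\{i:b_i\le\Delta\}$ has mass at least $1/2$. By both, the numbers $g_i:=u_i(c)-(1+\gamma)b_i$ have mean at least $\gamma\Delta/2$. Then \eqref{eq:half} gives indices $i$ and $i'\in J$ with $g_i+g_{i'}\ge\gamma\Delta$. The pair $(a_i,b_i,a_{i'},b_{i'})$ contains $x'$ and rejects $c$.

Now run the rule of Lemma \ref{le:key} with $p=p_1$, adding such a pair whenever the current point does not $\eps$-dominate $x$. After at most $T=O(\eps^{-\theta})$ pairs we reach a point that does.

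\emph{Counting.} This point is determined by $p_1$, by $\Delta$, by a sequence of at most $2T$ indices, and by the radii $b_i$ of those indices. By \eqref{eq:scale}, $\Delta$ is a power of $2$ between $\eps\,u_{i_0}(p_1)$ and $48\,u_{i_0}(p_1)/\eps$. Hence there are $O(n^2\log(2/\eps))$ choices for $p_1$ and $\Delta$. Each $b_i$ is a multiple of $\gamma\Delta$ within $2\Delta$ of $u_i(p_1)$, so it takes $O(1/\eps)$ values. Enlarging $T$ by a constant factor, we may assume that there are at most $2T$ such values. The radii then contribute a factor of at most $(2T)^{\min\{n,2T\}}\le n^{4T}$, because $m^n\le n^{2m}$ for $2\le n\le m$. All these choices, together with the points $p_i$, give $n^{O(T)}$ candidates, and the list does not depend on $x$.

\emph{Computation.} We may assume that $1/\eps$ is an integer. Over a rational polytope, the ellipsoid method \cite{GLS} minimizes each of the convex functions above to additive error $2^{-m}$, in time polynomial in $m$ and the length of the data, and returns a rational feasible point. This gives the points $p_i$: we take $p_i=a_i$ if $a_i\in\K$, and otherwise $\mathrm{dist}(a_i,\K)$ lies between $2^{-\size^{O(1)}}$ and $2^{\size^{O(1)}}$.

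For $\tau>1$ the points used in the argument lie within $7\Delta$ of $p_1$, so we may intersect $\K$ with a cube. By \eqref{eq:growth} we can compute a point of $\K$ within $\eps^2\Delta/48\le\eps u_1$ of each of them. For $\tau=1$, cut each coordinate axis at $0$ and at the coordinates of the centers of the pairs. Averaging $\psi$ over the resulting subintervals of $[-1,1]$ preserves $Z$ and does not increase $F_s$. So the minimizer is a step function, and it is found by solving a convex quadratic program with $O(dT)$ variables. In both cases we obtain a $2\eps$-dominating set, and it remains to replace $\eps$ by $\eps/2$.
\end{proof}

\subsection{Some particular location problems}

A dominating set does not depend on the objective. In particular, it serves for the problem with $N$ facilities $x_1,\ldots,x_N\in\K$ and demand weights $\omega_i\ge0$, in which $u_i(x)$ is replaced in \eqref{omp} by $\omega_i\min_l\|x_l-a_i\|$.

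\begin{corollary}\label{cor:ptas}
For rational data with $\lambda\ge0$ and $\omega\ge0$, and a nonempty rational polyhedron $\K$, a $(1+\eps)$-approximate solution of the ordered median problem with $N$ facilities can be computed in time $n^{O(N\eps^{-\theta})}\size^{O(1)}$.
\end{corollary}

\begin{proof}
The objective is nondecreasing and positively homogeneous in the distances. Replacing each optimal facility by a point that $(\eps/4)$-dominates it multiplies the value by at most $1+\eps/4$. It suffices to evaluate all $N$-tuples of candidates up to a factor $1+\eps/4$ and keep the best.
\end{proof}

This covers trimmed means, centdians and every single order statistic of the distances. The same candidates serve for the Huff model, in which one maximizes $\sum_i\omega_i/(1+h_iu_i(x)^\zeta)$ with $\omega_i,h_i,\zeta\ge0$. The loss there is at most a factor $(1+\eps)^\zeta$.

\begin{remark}
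For $\tau>1$, the only property of the norm used in the existence part of Theorem \ref{th:dom} is \eqref{eq:uc}. That part therefore holds with $\theta=q-1$ for every norm that satisfies \eqref{eq:uc} with $q\ge2$, the constants depending on $q$ and $\kappa$.
\end{remark}

\section{Semidefinite relaxations with a uniform rate of convergence}\label{s:sdp}

In this section we consider \eqref{omp} with $\K$ compact, and we let $M$ be an upper bound for all the $u_i$ on $\K$. Put $\widehat\rho:=\min_i\om(p_i)$. If $x$ is optimal and $a_i$ is closest to $x$, then $u_i(x)\le\rho$. As $\om$ is $1$-Lipschitz, \eqref{eq:p} gives $\rho\le\widehat\rho\le4\rho$. If $\rho=0$, one of the $p_i$ is optimal, so we assume that $\rho>0$.

\subsection{A formulation with level variables}

For an integer $r\ge1$ define the levels
$$
R_h:=\widehat\rho\,\big((1+1/r)^h-1\big),\qquad h=0,\ldots,H,
$$
where $H=O(r\log(1+M/\widehat\rho))$ is the first index with $R_H\ge M$. As in \cite{BEP}, the binary variable $w_{ij}$ indicates that $a_i$ takes position $j$. The continuous variable $t_j$ bounds the distance in position $j$, and $t_0$ is the objective value. The binary variable $z_{jh}$, for $0\le j\le n$ and $1\le h\le H$, indicates that $t_j\in[R_{h-1},R_h]$. Consider the problem
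\begin{align}
\min\ \ &t_0\nonumber\\
\mbox{s.t. }\ &\sum_jw_{ij}=1,\quad\sum_iw_{ij}=1,\quad\sum_hz_{jh}=1,\quad t_0=\sum_{j=1}^n\lambda_jt_j,\label{c:eq}\\
&t_j\ge t_{j+1}\ \ (1\le j<n),\qquad\sum_hR_{h-1}z_{jh}\le t_j\le\sum_hR_hz_{jh}\ \ (0\le j\le n),\label{c:in}\\
&\|w_{ij}(x-a_i)\|\le w_{ij}t_j,\qquad x\in\K,\qquad w_{ij},z_{jh}\in\{0,1\}.\nonumber
\end{align}
Its optimal value is $\rho$. Indeed, any $x\in\K$ extends to a feasible solution with $t_j=u_{(j)}(x)$, and every feasible solution has $u_{(j)}(x)\le t_j$ for $j=1,\ldots,n$.

By a \emph{monomial} $\pi$ we mean a product of binary variables, reduced by $w_{ij}^2=w_{ij}$ and $z_{jh}^2=z_{jh}$. Let $\L$ be a linear functional on the span of the elements $\pi$, $\pi x_l$ and $\pi t_j$ with $\deg\pi\le2r+1$. The localizing matrix $\Mo_r(g,\L)$ has entries $\L(\pi\pi'g)$, where $\deg\pi,\deg\pi'\le r$, and $\Mo_r(1,\L)$ is the moment matrix. The relaxation of order $r$ is
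\begin{equation}\label{qr}\tag{$\Q_r$}
\begin{array}{lll}
\inf&\L(t_0)&\\
\mbox{s.t.}&\L(1)=1,\quad\Mo_r(1,\L)\succeq0,&\\
&\Mo_r(g,\L)\succeq0&\mbox{for each inequality $g\ge0$ in \eqref{c:in}},\\
&\L(\pi g)=0&\mbox{for each equation $g=0$ in \eqref{c:eq} and }\deg\pi\le2r,\\
&\L(\pi x)\in\L(\pi)\,\K&\mbox{for }\deg\pi\le r,\\
&\|\L(\pi(x-a_i))\|\le\L(\pi t_j)&\mbox{for $\deg\pi\le r$ and $w_{ij}$ dividing $\pi$}.
\end{array}
\end{equation}
It has $d\,(nH)^{O(r)}$ variables. The cone of the $\ell_\tau$-norm has a semidefinite representation for rational $\tau$ \cite{BPE14}. Hence \eqref{qr} is an SDP whenever $\K$ has such a representation, for instance when it is a polytope.

\subsection{The rate of convergence}

\begin{theorem}\label{th:rate}
There is a constant $C$, depending only on $\tau$, such that for all demand points in any dimension, all $\lambda\ge0$, all compact convex $\K$ with $\rho>0$, and all $r\ge1$,
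$$
\big(1-Cr^{-1/\theta}\big)\rho\ \le\ \inf\Q_r\ \le\ \rho .
$$
\end{theorem}

\begin{proof}
Evaluation at an optimal solution gives the upper bound. For the lower bound we scale so that $\rho=1$, and we let $\L$ be feasible. For $\deg\pi\le r$ we have $\L(\pi)=\L(\pi^2)\ge0$. Call $\pi$ \emph{live} if $\deg\pi\le r-1$ and $\L(\pi)>0$. In that case put $x(\pi):=\L(\pi x)/\L(\pi)$ and $t_j(\pi):=\L(\pi t_j)/\L(\pi)$. The constraints give the following facts for live $\pi$.
\begin{enumerate}
\item[(a)] $x(\pi)\in\K$, $\ t_1(\pi)\ge\cdots\ge t_n(\pi)\ge0$ and $t_0(\pi)=\sum_j\lambda_jt_j(\pi)$.
\item[(b)] If $w_{ij}$ divides $\pi$, then $\|x(\pi)-a_i\|\le t_j(\pi)$.
\item[(c)] If $z_{jh}$ divides $\pi$, then $R_{h-1}\le t_j(\pi)\le R_h$.
\end{enumerate}
For (c), note that the numbers $\L(\pi z_{jh'})$ are nonnegative and add up to $\L(\pi)=\L(\pi z_{jh})$. So those with $h'\ne h$ vanish.

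Write $\L(t_0)=1-20\gamma$. Since $\L(t_0)\ge\sum_hR_{h-1}\L(z_{0h})\ge0$, we have $\gamma\le1/20$. We must show that $\gamma=O(r^{-1/\theta})$, so we may assume that $\gamma\ge1/r$. Then $r\ge20$ and
\begin{equation}\label{eq:levels}
R_h=(1+1/r)R_{h-1}+\widehat\rho/r\le(1+\gamma)R_{h-1}+4\gamma .
\end{equation}

\emph{The first monomial.} There is a live $z_{0h_0}$ with $R_{h_0-1}\le\L(t_0)$. By \eqref{eq:levels}, $R_{h_0}\le1-15\gamma$. As $\sum_iw_{in}=1$, some $\pi_0:=z_{0h_0}w_{i_0n}$ is live. By (a) and (c), every live multiple $\pi$ of $\pi_0$ satisfies
\begin{equation}\label{eq:cut}
\sum_j\lambda_jt_j(\pi)\le1-15\gamma .
\end{equation}
In particular $\|x(\pi)-a_{i_0}\|\le t_n(\pi)\le1$, and so $\|x(\pi)-x(\pi_0)\|\le2$. Let $j_0$ be the first index with $\lambda_1+\cdots+\lambda_{j_0}\ge1/2$, and let $J:=\{j_0,\ldots,n\}$. Then $\sum_{j\in J}\lambda_j\ge1/2$, and \eqref{eq:cut} gives $t_j(\pi)\le2$ for $j\in J$. We will apply Lemma \ref{le:key} with $p=x(\pi_0)$ and $\Delta=4$.

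\emph{Claim.} Let $\pi$ be a live multiple of $\pi_0$ with $\deg\pi\le r-5$, and let $c\in\K$. Then there are a live multiple $\pi^+$ of $\pi$, with $\deg\pi^+\le\deg\pi+4$, and a pair that rejects $c$ and contains $x(\pi'')$ for every live multiple $\pi''$ of $\pi^+$.

To prove it, put $g_j:=u_{(j)}(c)-(1+\gamma)^2t_j(\pi)$. Since $\om(c)\ge1$, \eqref{eq:cut} gives $\sum_j\lambda_jg_j\ge12\gamma$. By \eqref{eq:half} there are $j$ and $j'\in J$, possibly equal, with $g_j+g_{j'}\ge24\gamma$.

We first fix the levels of these two positions. The constraints \eqref{c:eq} and \eqref{c:in} give
$$
\L\big(\pi(t_j+t_{j'})\big)\ge\sum_{h,h'}(R_{h-1}+R_{h'-1})\,\L(\pi z_{jh}z_{j'h'}),
$$
where the numbers $\L(\pi z_{jh}z_{j'h'})$ are nonnegative and add up to $\L(\pi)$. Hence some $\pi':=\pi z_{jh}z_{j'h'}$ is live and has $R_{h-1}+R_{h'-1}\le t_j(\pi)+t_{j'}(\pi)$. Put $b:=R_h$ and $b':=R_{h'}$. By (c), $R_{h'-1}\le t_{j'}(\pi')\le2$, so $b'\le\Delta$. By \eqref{eq:levels},
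\begin{equation}\label{eq:rej}
(1+\gamma)(b+b')+\gamma\Delta\le(1+\gamma)^2\big(t_j(\pi)+t_{j'}(\pi)\big)+13\gamma\le u_{(j)}(c)+u_{(j')}(c).
\end{equation}

Next we choose the centers. Let $I$ index $j$ demand points that are farthest from $c$. The assignment equations give
$$
\sum_{i\in I}\sum_{l\ge j}\L(\pi'w_{il})\ge j\,\L(\pi')-(j-1)\L(\pi')>0.
$$
So $\pi'w_{il}$ is live for some $i\in I$ and $l\ge j$, and $u_i(c)\ge u_{(j)}(c)$. Repeating this argument for $j'$, we find a live $\pi^+:=\pi'w_{il}w_{i'l'}$ with $l'\ge j'$ and $u_{i'}(c)\ge u_{(j')}(c)$. By \eqref{eq:rej}, the pair $(a_i,b,a_{i'},b')$ rejects $c$. If $\pi''$ is a live multiple of $\pi^+$, then (a)--(c) give
$$
\|x(\pi'')-a_i\|\le t_l(\pi'')\le t_j(\pi'')\le b,
$$
and similarly $\|x(\pi'')-a_{i'}\|\le b'$. This proves the claim.

Starting from $\pi_0$, we can apply the claim $T:=\lfloor(r-3)/4\rfloor\ge r/8$ times, each time to the point given by the rule of Lemma \ref{le:key}. If $\pi_T$ is the last monomial, all $T$ pairs contain $x(\pi_T)\in\K$. The lemma gives $r/8\le C\gamma^{-\theta}$, as required.
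\end{proof}

\begin{remark}
The proof uses only the diagonal entries of the moment and localizing matrices. Thus the bound also holds for the conic program in which only these entries are required to be nonnegative. For $\tau=1$ and a polytope $\K$, this is a linear program. Theorem \ref{th:lowrate} below shows that the full matrices do not improve the worst case rate.
\end{remark}

\section{Lower bounds for the median of distances problem}\label{s:low}

The median of distances problem is \eqref{omp} with $n=2j^*-1$ and $\lambda_{j^*}=1$. It is the trimmed mean problem in which only the central distance is kept. Reductions from the clique problem are known for Euclidean and Hamming balls with outliers \cite{Sh15,Bo13}. Here we need to encode $k$ choices with a relative gap as large as $k^{-1/\theta}$.

\subsection{The instances}

Multiplying the norm by a constant does not affect any of our statements, and we will use a convenient normalization.

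\begin{lemma}\label{le:gadget}
Let $V$ be partitioned into $k\ge4$ classes. There are a number $\beta\in[\alpha k^{-1/\theta},1/4]$, depending only on $k$ and $\tau$, and a dimension $d\le2^{k+1}|V|$ with the following property. For a suitable multiple of the $\ell_\tau$-norm there are points $a_v$ $(v\in V)$ and $a_e^+,a_e^-$ $(e\subset V$, $|e|=2)$ of norm at most $1$, and a point $x_S\in[-1,1]^d$ for every transversal $S$, such that:
\begin{enumerate}
\item $x_S$ is within distance $R^*:=1-\frac78\beta$ of $a_v$ if $v\in S$, and of $a_e^\pm$ if $e\not\subseteq S$;
\item for $e=\{v,v'\}$, every $x\in\R^d$ is at distance at least $1-\frac34\beta$ from one of $a_v,a_{v'},a_e^+,a_e^-$.
\end{enumerate}
The points $a_v$ have norm $1$. The number $\beta$ and the points $a_v,a_e^\pm$ are rational and can be computed in time $2^{O(k)}|V|^{O(1)}$.
\end{lemma}

\begin{proof}
We give every coordinate the same mass, and we use this measure for the norm, the dual norm and the pairing $\langle\cdot,\cdot\rangle$. In each case below we define vectors $a_v$ and $g_e^\pm$ with entries in $\{0,\pm1\}$ and supports of mass $1$, such that
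$$
a_v+a_{v'}+g_e^++g_e^-=0\quad\mbox{for }e=\{v,v'\}.
$$
These vectors have norm $1$ and dual norm $1$. We set $a_e^\pm:=(1-\frac32\beta)g_e^\pm$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\|x-a_v\|\ge1-\langle x,a_v\rangle,\qquad\|x-a_e^\pm\|\ge1-\tfrac32\beta-\langle x,g_e^\pm\rangle .
\end{equation}
Hence the four distances in (2) add up to at least $4-3\beta$, which proves (2). It remains to define the vectors and to prove (1).

\emph{The case $\tau>2$.} The coordinates are $V\times\{+,-\}$, each of mass $1/2$. Let $a_v$ be the indicator of $\{(v,+),(v,-)\}$, and let $-g_e^\pm$ be the indicator of $\{(v,\pm),(v',\pm)\}$. Let $\beta$ be the largest power of $1/2$ with $8k\beta^{\tau-1}\le1$ and $8\tau^2\beta\le1$, and put $x_S:=\beta\sum_{v\in S}a_v$. The $\tau$-th power of each distance in (1) is at most
$$
\max\Big\{(1-\beta)^\tau,\ \tfrac12(1-\tfrac12\beta)^\tau+\tfrac12(1-\tfrac32\beta)^\tau\Big\}+k\beta^\tau .
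$$
Since $(1-y)^\tau\le1-\tau y+\tau^2y^2/2$ on $[0,1]$, this is at most
$$
1-\tau\beta+\tau^2\beta^2+k\beta^\tau\le1-\tau\beta+\tfrac14\beta\le1-\tfrac78\tau\beta\le(R^*)^\tau .
$$

\emph{The vectors for $1\le\tau\le2$.} Identify $V$ with a subset of $\mathbb F_2^{\ell}$, where $\ell=\lceil\log_2|V|\rceil$. The coordinates are the elements $(\xi,\chi)$ of $\{\pm1\}^k\times\mathbb F_2^\ell$, with the uniform probability measure. For $v\in V_l$ and $e=\{v,v'\}$ put
$$
a_v(\xi,\chi):=\xi_l(-1)^{v\cdot\chi},\qquad g_e^\pm:=-\frac{a_v+a_{v'}}2\pm\frac{1-a_va_{v'}}2 ,
$$
where the product is taken coordinatewise. All these vectors have entries $\pm1$.

For a transversal $S$, the functions $a_v$ with $v\in S$ are independent uniform signs, and they are jointly independent of $\chi$. Let $Y_S:=\frac1k\sum_{v\in S}a_v$. We will take $x_S:=\Psi(Y_S)$ for an odd polynomial $\Psi$, and $\beta:=\langle\Psi(Y_S),Y_S\rangle$, which does not depend on $S$. By symmetry, $\langle x_S,a_v\rangle=\beta$ for $v\in S$. If $v\notin S$ and $v''\in S$ is in the class of $v$, then $a_v=a_{v''}(-1)^{(v+v'')\cdot\chi}$, and so $\langle x_S,a_v\rangle=0$. Finally, $x_S$ is odd in $\xi$, while $1-a_va_{v'}$ is even. Thus
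\begin{equation}\label{eq:inner}
\langle x_S,a_v\rangle=\beta s_v,\qquad\langle x_S,g_e^\pm\rangle=-\tfrac12\beta(s_v+s_{v'}).
\end{equation}
For $x=x_S$ and the points in (1), the right-hand sides of \eqref{eq:holder} are therefore at most $1-\beta$.

\emph{The case $1<\tau\le2$.} Take $\Psi(y)=y/8$. Then $\beta=1/(8k)$ and $\|x_S\|_2^2=\beta/8$. If $g$ has entries $\pm1$ and $\sigma\ge1/2$, then
$$
\|x_S-\sigma g\|\le\|x_S-\sigma g\|_2\le\sigma+\frac{\|x_S\|_2^2-2\sigma\langle x_S,g\rangle}{2\sigma}\le\sigma-\langle x_S,g\rangle+\frac\beta8 .
$$
This gives (1).

\emph{The case $\tau=1$.} Let $m$ be the largest odd integer with $m\le\sqrt k/2$, so that $m\ge\sqrt k/6$. Take $\Psi(y)=\frac12\sin(m\arcsin y)$, which is $\pm\frac12$ times the Chebyshev polynomial of degree $m$. We have $y\le\arcsin y\le\frac\pi2y$ on $[0,1]$, and $\sin t\ge t-t^3/6$ for $t\ge0$. Hence $2y\Psi(y)\ge my^2-\frac23m^3y^4$ on $[-1,1]$. The second moment of $Y_S$ is $1/k$ and its fourth moment is at most $3/k^2$. So
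$$
\frac1{12\sqrt k}\le\frac m{2k}\le\frac mk-\frac{2m^3}{k^2}\le2\beta\le\frac1{\sqrt k}\le\frac12 ,
$$
where the upper bound follows from $|\Psi|\le\frac12$. Since $1-\frac32\beta\ge\frac12$, the inequalities \eqref{eq:holder} are equalities on the cube $[-\frac12,\frac12]^d$. This cube contains $x_S$, and (1) follows.
\end{proof}

Given a conflict system with $k\ge4$ classes, put $j^*:=2|E|(|V|+1)+k$. We associate with it the median of distances problem whose demand points are:
\begin{itemize}
\item the points $a_v$, for $v\in V$;
\item $|V|+1$ copies of each of $a_e^+$ and $a_e^-$, for $e\in E$;
\item $j^*-1-(|V|-k)$ copies of the remote point $10a_{v_0}$, for a fixed $v_0\in V$.
\end{itemize}
There are $n=2j^*-1$ points, and $\om(x)$ is the least radius of a ball about $x$ that contains $j^*$ of them.

\begin{lemma}\label{le:gap}
Let $\K\supseteq[-1,1]^d$. If the system is solvable, then $\rho\le1-\frac78\beta$. Otherwise $\rho\ge1-\frac34\beta$.
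\end{lemma}

\begin{proof}
If $S$ contains no member of $E$, the ball of radius $R^*$ about $x_S$ contains at least $j^*$ points. Conversely, let a ball of radius less than $1-\frac34\beta$ contain $j^*$ points. It does not contain the remote point, because it would then contain no other point, and the remote point has fewer than $j^*$ copies. So it misses at most $|V|-k$ of the other points. Hence it contains $a_e^\pm$ for every $e\in E$, and it contains $a_v$ for at least $k$ elements $v$. By Lemma \ref{le:gadget}(2) no two of these elements are in conflict. They form a transversal that solves the system.
\end{proof}

\subsection{Dominating sets and running times}

\begin{theorem}\label{th:lowdom}
There is $\alpha>0$ such that, for every sufficiently small $\eps$ and infinitely many $n$, some $n$ demand points in some $\K=\R^d$ have no $\eps$-dominating set with fewer than $n^{\alpha\eps^{-\theta}}$ elements.
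\end{theorem}

\begin{proof}
Choose $k=\Omega(\eps^{-\theta})$, $k\ge4$, such that $\eps\le\beta/8$. Then $(1+\eps)R^*<1-\frac34\beta$. Take $k$ classes of size $N\ge k$. As demand points take all the $a_v$, and the $a_e^\pm$ with $e$ contained in a class. Their number is $n=kN^2\le N^3$.

Two different transversals $S$ and $S'$ contain different elements $v$ and $v'$ of some class. Put $e=\{v,v'\}$. A point that $\eps$-dominates both $x_S$ and $x_{S'}$ would be within $(1+\eps)R^*$ of $a_v$, $a_{v'}$, $a_e^+$ and $a_e^-$, contrary to Lemma \ref{le:gadget}(2). So at least $N^k\ge n^{k/3}$ points are needed.
\end{proof}

\begin{theorem}\label{th:eth}
Under ETH, there is no computable function $f$ for which $(1+\eps)$-approximate solutions of the median of distances problem over $\K=\R^d$, with $d$ part of the input, can be computed in time $f(\eps)\,\size^{o(\eps^{-\theta})}$.
\end{theorem}

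\begin{proof}
The instance associated with a conflict system has size $2^{O(k)}|V|^{O(1)}$. Solve it with $\eps=\beta/16$, so that $\eps^{-\theta}=O(k)$. By Lemma \ref{le:gap}, the value of the solution is at most $1-\frac{13}{16}\beta$ if the system is solvable, and at least $1-\frac{12}{16}\beta$ otherwise. A numerical evaluation distinguishes the two cases. This would decide solvability in time $f_1(k)|V|^{o(k)}$ with $f_1$ computable, contrary to Theorem \ref{th:chkx}.
\end{proof}

\begin{remark}
For $\tau=\infty$ a well-known argument excludes every factor smaller than $2$, unless $\mathrm P=\mathrm{NP}$. Give distance $2$ to the elements of $V$ in conflict and distance $1$ to the other distinct elements, and embed this metric isometrically in $\ell_\infty$. There the radius of a set is half its diameter. So the smallest ball containing $k$ points has radius $1/2$ if the system is solvable, and radius $1$ otherwise.
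\end{remark}

\subsection{The gap of the relaxations}

\begin{theorem}\label{th:lowrate}
There is $\alpha>0$ such that for every $r\ge1$ some median of distances problem over a cube $\K=[-1,1]^d$ has $\rho>0$ and $\inf\Q_r\le(1-\alpha r^{-1/\theta})\rho$.
\end{theorem}

\begin{proof}
Since $k=O(D)$ in Theorem \ref{th:gs}, we can choose $D=O(r)$ such that $D\ge2r+2\sqrt k+4$. Take the system and the functional $\E$ of that theorem, and the associated instance. By Lemma \ref{le:gap}, $\rho\ge1-\frac34\beta$. It suffices to find a feasible $\L$ with $\L(t_0)=R^*$, because $R^*\le(1-\beta/8)\rho$ and $\beta=\Omega(r^{-1/\theta})$.

We express all the variables as functions of a transversal $S$. Put $x:=x_S$, whose coordinates have degree at most $\sqrt k$. Put $t_j:=M$ for $1\le j<j^*$, and $t_j:=R^*$ for $j=0$ and for $j\ge j^*$. Give the variables $z_{jh}$ constant values consistent with these numbers. The copies of the $a_e^\pm$ take fixed positions $j\ge j^*$, and the remote points take fixed positions $j<j^*$. For each class $V_l$ we reserve one position $j\ge j^*$ and $|V_l|-1$ positions $j<j^*$. The element of $S\cap V_l$ takes the former, and the other elements fill the latter in a fixed order. Then each $w_{ij}$ depends on at most one class, so it has degree at most $1$.

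Let $\L$ be this substitution followed by $\E$. The equations \eqref{c:eq} hold identically, and the inequalities \eqref{c:in} become nonnegative constants. Hence all the linear and matrix constraints of \eqref{qr} hold, and $\L(t_0)=R^*$.

It remains to check the last two families of constraints. Let $\deg\pi\le r$. The function $\pi$ takes the values $0$ and $1$. If $\E(\pi)=0$, the Cauchy--Schwarz inequality gives $\E(\pi x_S)=0$, and the constraints hold. Otherwise put
$$
\bar x:=\E(\pi x_S)/\E(\pi),\qquad\bar s_v:=\E(\pi s_v)/\E(\pi).
$$
The functions $\pi s_v$ and $\pi(1-s_v)(1-s_{v'})$ are equal to their squares. So $\bar s$ is a probability vector on each class, and $\bar s_v+\bar s_{v'}\le1$ for $\{v,v'\}\in E$. It suffices to show that
\begin{equation}\label{eq:goal}
\bar x\in\K,\qquad\|\bar x-a_e^\pm\|\le R^*\ \mbox{ for }e\in E,\qquad\|\bar x-a_v\|\le R^*\ \mbox{ if }\bar s_v=1 .
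\end{equation}
Indeed, suppose that $w_{ij}$ divides $\pi$. If $j<j^*$, the constraint follows from $\bar x\in\K$ and the definition of $M$. If $j\ge j^*$, then either $a_i$ is a copy of some $a_e^\pm$, or $a_i=a_v$ and $w_{ij}=s_v$. In the latter case $\bar s_v=1$.

Let $\tau>1$. Then $x_S$ is linear in the $s_v$, so $\bar x$ is the mean of $x_S$ under any probability distribution on transversals with marginals $\bar s$. Given $e=\{v,v'\}\in E$, we can choose such a distribution under which $S$ never contains $e$, because $\bar s_v+\bar s_{v'}\le1$. Now \eqref{eq:goal} follows from Lemma \ref{le:gadget}(1) and convexity.

Let $\tau=1$, and fix a coordinate. Its value in $x_S$ is $\Psi(y)$, where $y=\frac1k\sum_ly_l$ and each $y_l$ is a function of degree $1$ with values $\pm1$. If $U_{m-1}$ is the Chebyshev polynomial of the second kind, then
$$
1-4\Psi(y)^2=(1-y^2)\,U_{m-1}(y)^2=\frac1{k^2}\sum_{l<l'}\big((y_l-y_{l'})\,U_{m-1}(y)\big)^2 .
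$$
Multiplying by $\pi=\pi^2$ we get $\E(\pi\Psi(y)^2)\le\E(\pi)/4$. The Cauchy--Schwarz inequality then gives $\bar x\in[-\frac12,\frac12]^d$. On this cube \eqref{eq:holder} holds with equality. By \eqref{eq:inner} and linearity,
$$
\|\bar x-a_v\|=1-\beta\bar s_v,\qquad\|\bar x-a_e^\pm\|=1-\tfrac32\beta+\tfrac12\beta(\bar s_v+\bar s_{v'})\le1-\beta\quad(e\in E).
$$
This proves \eqref{eq:goal}.
\end{proof}

\section{Conclusions}

For nonnegative weights and convex regions, ordered median problems can be approximated by a common method for all $\ell_\tau$-norms with finite rational $\tau$ and in all dimensions. Once level variables are added to the single facility formulation, the relaxation order needed for a given relative accuracy depends on the norm but not on the instance. The exponent $\theta(\tau)$ in \eqref{eq:theta} governs this order, the size of approximate dominating sets and, under ETH, the best possible running time over polyhedra.

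Our bounds describe the worst case, and we have not tried to make their constants practical. Two questions lie outside our arguments. The first concerns weights of both signs, as in the range problem, for which it is not enough to bound the distances from above. The second is whether the same rate can be reached by relaxations of comparable size for problems with demand weights or several facilities, for which we have only given the enumeration scheme of Corollary \ref{cor:ptas}.

\end{document}
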